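# Learning the exterior of a quantum Gibbs marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local term of a Hamiltonian can be learned from the marginal of its Gibbs state on a surrounding region. We ask what that marginal reveals about the terms *outside* the region. For a classical Ising chain, it reveals one number. We show that with any nonzero transverse field, and at any positive temperature, the marginals of long Ising wires determine all multi-time correlation functions of an arbitrary quantum system attached to one end. The wire need not be integrable. Couplings between qubits that are never measured can then be learned at a cost independent of the size of the hidden system. Without a longitudinal field, error $\epsilon$ takes $\mathrm{polylog}(1/\epsilon)$ measured qubits and quasi-polynomially many copies. The same effect makes it undecidable whether a state of a finite region is a thermal marginal for a given Hamiltonian, even with a constant gap. It also yields marginals of infinite baths that no finite bath approximates.

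## I. Introduction

An experiment on a system in equilibrium usually has access to only part of it. Chen, Anshu and Nguyen [CAN25] showed that this suffices for learning the interactions well inside the accessible part. Their identifiability observable tests the Kubo–Martin–Schwinger (KMS) condition near one site, and the rest of the system enters through a small truncation error.

Classically, this error is absent. By the Markov property, the exterior only supplies a distribution on boundary spins. Noncommuting Gibbs states are only approximately Markov [CR25], which raises the complementary question:

> *What does the marginal of a Gibbs state determine about the Hamiltonian outside the measured region?*

We take the region to be an Ising wire with known fields $g>0$ and $b\in\mathbb R$,
$$H_L=-\sum_{j=1}^{L-1}Z_jZ_{j+1}-g\sum_{j=1}^LX_j-b\sum_{j=1}^LZ_j .$$
An *exterior* is a pair $(K,B)$ of Hermitian matrices of any finite dimension, with $\|B\|\le1$. At a known inverse temperature $\beta>0$, we observe
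$$\rho_L=\frac{\mathrm{Tr}_{\rm ext}\,e^{-\beta H}}{\mathrm{Tr}\,e^{-\beta H}},\qquad H=H_L-Z_1\otimes B+K .$$
Write $\kappa=e^{-\beta K}/\mathrm{Tr}\,e^{-\beta K}$. If $g$ were zero, $\rho_L$ would depend on the exterior only through the ratio $\mathrm{Tr}\,e^{-\beta(K-B)}/\mathrm{Tr}\,e^{-\beta(K+B)}$, however long the wire. Any transverse field changes this.

**Theorem I.1 (The marginals determine the exterior).** *Fix $\beta,g>0$ and $b\in\mathbb R$. For two exteriors, the following are equivalent.*

1. *They give the same $\rho_L$ for infinitely many $L$.*
2. *They give the same $\rho_L$ for every $L$.*
3. *Their correlation functions $\mathrm{Tr}\big[\kappa\prod_{j=1}^ke^{it_jK}Be^{-it_jK}\big]$ agree for all $k$ and all real $t_j$.*

*If $K$ and $B$ generate the full matrix algebra in each exterior, these conditions hold exactly when the exteriors are unitarily equivalent up to a constant shift of $K$.*

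The reconstruction is stable enough for learning. Our targets are the *moments*
$$\mathrm{Tr}\big[\kappa\,\mathrm{ad}_K^{j_1}(B)\cdots\mathrm{ad}_K^{j_k}(B)\big],\qquad \mathrm{ad}_K=[K,\cdot\,],\tag{1}$$
and the hidden couplings themselves.

**Theorem I.2 (Learning unmeasured terms).** *Let $K$ act on any number of qubits, with terms of norm at most one, each overlapping at most $\mathfrak d$ terms including itself. Let $B$ be a single-qubit Pauli operator. Fix a moment (1), and let $\epsilon,\delta\in(0,1/4)$.*

*There are $\ell$ and $N$, independent of $K$ and its size, with the following property. For every $L\ge\ell$, single-qubit Pauli measurements on the first $\ell$ qubits of $N\log(1/\delta)$ copies of $\rho_L$ estimate the moment to error $\epsilon$ with probability $1-\delta$. If $b=0$, one can take*
$$\ell=\mathrm{polylog}(1/\epsilon),\qquad N=e^{\mathrm{polylog}(1/\epsilon)}.$$

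*Suppose also that $B=Z'_1$ and that the terms touching the first $D$ hidden qubits are*
$$\sum_{j=1}^D\big(g_jX'_j+b_jZ'_j+J_jZ'_jZ'_{j+1}\big),\qquad g_j,J_j\in[a,1],$$
*for fixed $D$ and $a>0$. Then the same conclusions hold for learning all $g_j,b_j,J_j$ with $j\le D$.*

A second consequence concerns recognizing equilibrium. Attach $W$ wires to one exterior:
$$H=K+\sum_{i=1}^W\big(H_L^{(i)}-Z_1^{(i)}\otimes B_i\big),\qquad\|B_i\|\le1.\tag{2}$$
Call a state of this $L\times W$ array *thermal* if it is the Gibbs marginal for some finite-dimensional exterior. For classical spins with a classical exterior, such marginals form an explicit polytope.

**Theorem I.3 (Thermal marginals cannot be recognized).** *Fix rational $\beta,g>0$ and rational $b$.*

*(A) No algorithm, given $L$, $W$ and a rational density matrix, distinguishes states within trace distance $0.01$ of a thermal state from states at distance at least $0.99$ from every thermal state.*

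*(B) For some finite $L,W$, there is an infinite-dimensional exterior whose Gibbs marginal is at distance at least $0.99$ from every thermal state. Its operators $K,B_i$ are bounded elements of a von Neumann algebra with a faithful normal tracial state, which replaces the matrix trace.*

### A. The protocol and key ideas

**Two rates of decay.** The exterior affects the wire through its imaginary-time correlations. These travel along the wire under a positive transfer operator, so each spectral component decays *exponentially* with the distance $r$. An imaginary-time observable at distance $r$ can be replaced by an equal-time observable with a *superexponentially* small error. A polynomial filter can therefore undo the exponential attenuation while keeping the replacement error small.

**KMS defects as signals.** For $b=0$ we make the inversion explicit. Like the observable of [CAN25], ours subtract the two sides of a KMS relation, and they have mean zero in the isolated wire. With an exterior attached, each such subtraction acts as a fermionic creation operator on a space of test functions. Iterating it builds any desired test.

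**Games in the KMS inner product.** For measurements $Q,Q'$ on the exterior, $\mathrm{Tr}[\kappa^{1/2}Q\kappa^{1/2}Q']$ is a two-player quantum correlation. We build the measurements from frequency components of $B$. Four-point functions then score a nonlocal game, and $\mathrm{MIP}^*=\mathrm{RE}$ applies.

### B. Prior work

| | Access | Measured qubits | Target |
|---|---|---|---|
| [CAN25, Ber26, Yan26] | Gibbs copies | around each term | terms on measured qubits |
| [CCH25] | Gibbs state, probe control, time evolution | one | translation-invariant Hamiltonian |
| [LXG+26] | control of all qubits, time evolution | one | all terms |
| Theorem I.2 | Gibbs copies | part of a known wire | terms on unmeasured qubits |

The Gibbs-state learning algorithms in [AAKS21, HKT22, BLMT24, CAN25] measure the qubits on which a term acts. So do the recent extensions to unknown graphs, metastable states and optimal temperature dependence [Ber26, WYC26, Yan26]. Their precision dependence is better than ours. Protocols that reach unmeasured qubits through a probe [BMN09, CCH25, LXG+26] use real-time evolution. We use only static measurements.

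The closest predecessor of Theorem I.3 is the work of Fannes and Werner [FW95]. They studied reduced equilibrium states and showed that the classical description by boundary conditions fails. Energy–entropy inequalities give necessary conditions for thermality [FFS24, AFFS24]. The state in part (B) satisfies every condition valid for all KMS states of Hamiltonians (2), so such conditions cannot be sufficient. Undecidability results such as [CPW15] concern infinite lattices, whereas our input is a state of finitely many qubits. We take the undecidability itself from [JNV+20].

Several ingredients are standard. These include influence functionals [FV63], the path representation and its transfer operator [Gin69, Suz85], and Araki's locality estimate [Ara69]. At the two-point level, Section IV A is related to the $T$-matrix formula for a free lead attached to an impurity [Hew93]. Our contribution is to invert the map from exterior to marginal at all orders, uniformly in the exterior, and for interacting wires.

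### C. Discussion and open problems

- **Rates.** We prove no explicit rate in $\epsilon$ when $b\ne0$. For $b=0$, we do not know whether polynomially many copies suffice.
- **Other regions.** The proof uses positivity of the transfer operator and one-dimensional imaginary-time locality. Does Theorem I.1 extend to all suitably nondegenerate chains?
- **Local exteriors.** Theorem I.3 places no locality condition on $K$. Does recognition become decidable for bounded-degree exteriors with bounded couplings?

### Roadmap

Section II encodes the exterior as a vector, and Section III shows that the wire can read this vector. Section IV gives the learning protocol, and Section V proves undecidability. Two auxiliary estimates are in the appendices.

## II. Preliminaries

### Notations

Constants $C$ may change between lines. They, and the polynomials in Theorem I.2, may depend on $\beta,g,b,\mathfrak d,D,a$ and the chosen moment. They never depend on $L$ or the size of the exterior.

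Let $\omega$ be the Gibbs state of $H_L$, with expectation $\langle\cdot\rangle$. Write $A(s)=\omega^sA\omega^{-s}$ for wire operators, and $B(s)=\kappa^sB\kappa^{-s}$.

### A. The correlation vector

Let $\Delta_n=\{0<s_1<\dots<s_n<1\}$ and
$$\mathcal F=\bigoplus_{n\ge0}L^2(\Delta_n),\qquad(\phi,\psi)=\sum_n\int_{\Delta_n}\phi_n\psi_n .$$
The pairing is bilinear, and $\mathbf 1$ denotes the unit of the summand $n=0$. For a wire operator $O$, define
$$G_n(s)=\beta^n\,\mathrm{Tr}[\kappa B(s_1)\cdots B(s_n)],\qquad\Psi_L[O]_n(s)=\langle O\,Z_1(s_1)\cdots Z_1(s_n)\rangle .$$
Thus $G$ depends only on the exterior, and $\Psi_L$ only on the wire.

**Lemma II.1 (The exterior equation).** *For some $z_L\in[e^{-\beta},e^\beta]$ and every $O$,*
$$z_L\,\mathrm{Tr}[\rho_LO]=(\Psi_L[O],G).\tag{3}$$
*Moreover, $\|G\|\le e^{\beta^2/2}$ and $\|\Psi_L[O]\|\le\sqrt e\,\|O\|$.*

*Proof.* Expand $e^{-\beta H}$ in a Dyson series in $Z_1\otimes B$. Each trace factors into a wire part and an exterior part. This gives (3) with $z_L=\mathrm{Tr}\,e^{-\beta H}/\mathrm{Tr}\,e^{-\beta(H_L+K)}$, which lies in the stated interval because $\|Z_1\otimes B\|\le1$. Next,
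$$G_n(s)=\beta^n\,\mathrm{Tr}[\kappa^{s_1}B\kappa^{s_2-s_1}B\cdots B\kappa^{1-s_n}].\tag{4}$$
Hölder's inequality gives $|G_n|\le\beta^n$, and likewise $|\Psi_L[O]_n|\le\|O\|$. The norm bounds follow from $|\Delta_n|=1/n!$. ∎

The same proof applies to the tracial exteriors of Theorem I.3(B).

### B. Imaginary time on a chain

For a single-site $A$, let $A^{[r]}(s)$ be its evolution under the terms supported within distance $r$.

**Lemma II.2 (Superexponential locality [Ara69]).** *There is a nonincreasing sequence $\delta_r$ with $\delta_r^{1/r}\to0$ such that, uniformly in $L$, $j$ and $s,t\in[0,1]$,*
$$\|Z_j(s)\|\le C,\qquad\|Z_j(s)-Z_j^{[r]}(s)\|\le\delta_r,\qquad\|[Z_1(s),Z_{r+1}(t)]\|\le\delta_r .$$

The first two bounds are Araki's theorem. The third follows by truncating both operators at radius $\lfloor(r-1)/2\rfloor$ and enlarging $\delta_r$.

## III. The readout theorem

By (3), we can measure a functional $(\phi,G)$, up to normalization, whenever $\phi$ is close to the range of $\Psi_L$. The main result of this section is that every $\phi$ qualifies.

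**Theorem III.1 (Readout).** *For every $\phi\in\mathcal F$ and $\eta>0$, there are $\ell$ and an operator $O$ on the first $\ell$ qubits such that $\|\Psi_L[O]-\phi\|<\eta$ for all $L\ge\ell$.*

### A. The transfer operator

Let $\mathcal P$ be the set of periodic paths $\sigma:[0,1]\to\{\pm1\}$ with finitely many jumps. Define a finite measure $\mu$ on $\mathcal P$ by giving each initial sign and each sequence of jump times $t_1<\dots<t_{2k}$ the weight
$$(\beta g)^{2k}\,e^{\beta b\int_0^1\sigma}\,dt_1\cdots dt_{2k}.$$
Let $T$ be the operator on $L^2(\mu)$ with kernel $T(\sigma,\sigma')=e^{\beta\int_0^1\sigma\sigma'}$. Expanding in the transverse field shows that time-ordered expectations of the $Z_j(s)$ are moments of the $\sigma_j(s)$ under the probability measure proportional to
$$\prod_{j<L}T(\sigma_j,\sigma_{j+1})\prod_{j\le L}\mu(d\sigma_j).\tag{5}$$

Call $\sigma(s_1)\cdots\sigma(s_n)$ a *monomial*. Monomials span all functions of finitely many coordinates, so their span is dense in $L^2(\mu)$. Define the bounded map
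$$U:L^2(\mu)\to\mathcal F,\qquad(U\psi)_n(s)=\int\psi(\sigma)\,\sigma(s_1)\cdots\sigma(s_n)\,\mu(d\sigma).$$

**Lemma III.1 (The wire loses no information).** *The operator $T$ is positive and injective, and $U$ has dense range.*

*Proof.* Expanding the kernel gives
$$\int\bar\psi\,T\psi\,d\mu=\sum_n\beta^n\|(U\psi)_n\|^2 .$$
Hence $T\ge0$, and $T\psi=0$ implies $U\psi=0$. Each $(U\psi)_n$ is continuous, because a fixed time is almost never a jump. Thus $U\psi=0$ makes $\psi$ orthogonal to every monomial, so $\psi=0$.

Now suppose that $(\phi,U\psi)=0$ for all $\psi$. On the real unit ball of $L^\infty[0,1]$, define
$$E(x)=\sum_n\int_{\Delta_n}\phi_n(s)\,x(s_1)\cdots x(s_n)\,ds .$$
Each summand is weak-$*$ continuous, as one sees by approximating $\phi_n$ in $L^2([0,1]^n)$ with sums of product functions. The series converges uniformly, since its $n$th term is at most $\|\phi_n\|/\sqrt{n!}$.

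By assumption, $E$ vanishes $\mu$-almost everywhere. Since $g>0$, the jump times have positive density, so $E$ vanishes on all of $\mathcal P$. Rapidly oscillating signs are weak-$*$ dense in the unit ball, so $E$ vanishes there too. Separating homogeneous terms and polarizing gives $\phi=0$. ∎

The kernel of $T$ lies in $[e^{-\beta},e^\beta]$. By the Perron–Frobenius–Jentzsch theorem, its top eigenvalue is simple. The eigenfunction $\Omega$ is bounded above and below by positive constants. Normalize $\int\Omega\,d\mu=1$ and put $\hat T=T/\|T\|$.

### B. Moving observables to equal time

For a monomial $F=\sigma(t_1)\cdots\sigma(t_k)$ with increasing times, set
$$O_{F,r}=Z_{r+1}^{[r]}(t_1)\cdots Z_{r+1}^{[r]}(t_k),$$
and extend linearly to finite sums of monomials. This operator acts on the first $2r+1$ qubits and is the same for all $L\ge2r+1$.

**Lemma III.2 (Static observables give powers of the transfer operator).** *For a constant $C_F$ independent of $r$,*
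$$\limsup_{L\to\infty}\big\|\Psi_L[O_{F,r}]-U\hat T^r(F\Omega)\big\|\le C_F\,\delta_r .$$

*Proof.* It suffices to treat a monomial. In $\Psi_L[O_{F,r}]_n$, remove the $k$ truncations. Then put all factors in time order, using at most $nk$ exchanges of a $Z_{r+1}$ with a $Z_1$. By Lemma II.2, the error is at most $k(n+1)C^{n+k}\delta_r$ pointwise. Since $|\Delta_n|=1/n!$, it is at most $C_F\delta_r$ in $\mathcal F$.

By (5), the time-ordered expectations form the vector
$$\frac{U\hat T^r\big(F\cdot\hat T^{L-r-1}1\big)}{\int\hat T^{L-1}1\,d\mu}.$$
As $j\to\infty$, $\hat T^j1$ converges in $L^2(\mu)$ to a positive multiple of $\Omega$. The vector therefore tends to $U\hat T^r(F\Omega)$. ∎

### C. Undoing the attenuation

*Proof of Theorem III.1.* By Lemma III.1 and the bounds on $\Omega$, some finite sum of monomials $F$ has $\|U\psi-\phi\|<\eta/3$, where $\psi=F\Omega$. Since $\hat T$ is injective, there is an integer $k$ with
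$$\|U\|\,\big\|1_{[0,1/k]}(\hat T)\psi\big\|<\eta/3 .$$
Consider the polynomial
$$p_R(x)=\sum_{j=R}^{kR}\binom{kR}{j}x^j(1-x)^{kR-j}=\sum_{r=R}^{kR}a_rx^r,\qquad\sum_r|a_r|\le3^{kR}.$$
It maps $[0,1]$ into $[0,1]$. By the law of large numbers, it tends to one for $x>1/k$. The spectral theorem then gives $\|Up_R(\hat T)\psi-U\psi\|<\eta/3$ for large $R$.

Set $O=\sum_ra_rO_{F,r}$. Lemma III.2 gives
$$\limsup_{L\to\infty}\|\Psi_L[O]-Up_R(\hat T)\psi\|\le C_F\,3^{kR}\delta_R .$$
The right side tends to zero because $\delta_R^{1/R}\to0$. Choose $R$ large, and then $\ell$ large. ∎

*Proof of Theorem I.1.* Assume statement 1. Along a subsequence of those $L$, the normalizations in (3) converge to positive numbers $z,z'$. Theorem III.1 gives $(\phi,G)/z=(\phi,G')/z'$ for all $\phi$. As $G_0=G_0'=1$, we get $G=G'$. Conversely, $G=G'$ implies statement 2 by (3), using $O=I$ to identify $z_L$. Each $G_n$ is entire in its time arguments, so $G=G'$ is equivalent to statement 3.

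For the last claim, let $\mathcal A$ be the unital algebra generated by all $e^{itK}Be^{-itK}$. The derivation $\mathrm{ad}_K$ preserves this finite-dimensional $*$-algebra, so it agrees there with $\mathrm{ad}_{K_1}$ for some $K_1\in\mathcal A$. Then $K-K_1$ commutes with $B$ and $K_1$, hence with $K$, and must be a scalar. So $\mathcal A$ is the full matrix algebra.

Send each word in the $e^{itK}Be^{-itK}$ to the corresponding primed word. Statement 3 and faithfulness of $\kappa,\kappa'$ make this a well-defined, state-preserving $*$-isomorphism. The unitary implementing it takes $B$ to $B'$ and $\kappa$ to $\kappa'$. Taking logarithms proves the claim, and the converse is immediate. ∎

## IV. The learning protocol

### A. An explicit readout for $b=0$

Extend functions on $\Delta_n$ antisymmetrically. This identifies $\mathcal F$ with the fermionic Fock space over $L^2[0,1]$. The creation operator
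$$(u\wedge\phi)_n(s)=\sum_j(-1)^{j-1}u(s_j)\,\phi_{n-1}(s_1,\dots,\widehat{s_j},\dots,s_n)$$
has norm $\|u\|_2$. The functions $f_m(s)=e^{i\pi ms}$ with odd $m$ form an orthonormal basis of $L^2[0,1]$. Let $P_M$ project onto the Fock space of the $2M$ modes with $|m|<2M$.

Introduce the Majorana operators $\gamma_{2j-1}=X_1\cdots X_{j-1}Z_j$ and $\gamma_{2j}=X_1\cdots X_{j-1}Y_j$, and write $\gamma(v)=\sum_kv_k\gamma_k$. Then $Z_1=\gamma_1$ and
$$[\beta H_L,\gamma(v)]=\gamma(hv),\qquad\{\gamma(v),\gamma(w)\}=2v^{\mathsf T}w .$$
Here $h=h^\dagger=-h^{\mathsf T}$ is tridiagonal, with $|h_{k,k+1}|\in\{2\beta g,2\beta\}$. With $\Theta=\prod_jX_j$, define
$$u_v(s)=e_1^{\mathsf T}e^{sh}v,\qquad\mathcal D_v(O)=\tfrac12\big(\gamma(e^hv)\,\Theta O\Theta+O\,\gamma(v)\big).$$

**Lemma IV.1 (A KMS defect creates a mode).** $\Psi_L[\mathcal D_v(O)]=u_v\wedge\Psi_L[O]$.

*Proof.* Let $\Gamma=\gamma_1(s_1)\cdots\gamma_1(s_n)$, and let $\Gamma_j$ omit the $j$th factor. The KMS condition and $\{\gamma(v),\gamma_1(s)\}=2u_v(s)$ give
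$$\langle\gamma(e^hv)O\Gamma\rangle=\langle O\Gamma\gamma(v)\rangle=(-1)^n\langle O\gamma(v)\Gamma\rangle+2\sum_j(-1)^{n-j}u_v(s_j)\langle O\Gamma_j\rangle .$$
Multiply by $(-1)^{n-1}/2$. Since $\Theta$ commutes with $\omega$, we have $(-1)^{n-1}\langle\gamma(e^hv)O\Gamma\rangle=\langle\gamma(e^hv)\Theta O\Theta\,\Gamma\rangle$. Rearranging proves the lemma. ∎

**Lemma IV.2 (Quantitative readout).** *For each $M\ge1$ there is $\ell\le CM^3$ with the following property. For every $L\ge\ell$, a linear map $\mathcal R$ from $\mathcal F$ to operators on the first $\ell$ qubits satisfies*
$$\|\Psi_L[\mathcal R\phi]-P_M\phi\|\le2M^{-1/2}\|\phi\|,\qquad\|\mathcal R\phi\|\le e^{\ell}\|\phi\| .$$

*Proof.* **The initial vector.** Lemma IV.1 with $O=I$ gives
$$\langle\gamma_1(s)\gamma_1(s')\rangle=2e_1^{\mathsf T}e^{(s'-s)h}(1+e^h)^{-1}e_1 .$$
As a function of $s'-s\in(0,1)$, this has coefficients $c_m=2e_1^{\mathsf T}(i\pi m-h)^{-1}e_1$ in the basis $f_m$. They satisfy $c_{-m}=-c_m$ and $|c_m|\le2/(\pi|m|)$. Wick's theorem yields
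$$\Psi_L[I]=\bigwedge_{m>0}(\mathbf 1+c_mf_{-m}\wedge f_m),\qquad\|\Psi_L[I]\|^2=\prod_{m>0}(1+|c_m|^2)\le\sqrt e .$$
Let $\Xi$ be the part of the product with $m>2M$. Then $\|\Xi-\mathbf 1\|^2\le e^{1/(\pi^2M)}-1\le1/(4M)$.

**Producing one mode.** Fix $|m|<2M$ and set $n_0=C_0M$. Choose $v$ supported on the first $n_0$ coordinates, with $v_1=1$, so that $y=(h-i\pi m)v$ vanishes in coordinates $1,\dots,n_0-1$. The three-term recurrence determines $v$ and gives $\|v\|,\|y\|\le(CM)^{n_0}$. Since $h$ is tridiagonal,
$$|u_v(s)-f_m(s)|=\Big|\int_0^se^{i\pi m(s-t)}e_1^{\mathsf T}e^{th}y\,dt\Big|\le\|y\|\sum_{j\ge n_0-1}\frac{\|h\|^j}{j!}\le\Big(\frac{CM}{n_0}\Big)^{n_0}.$$
For a large integer constant $C_0$, this is at most $64^{-M}$.

**Assembling the observable.** For a set $S$ of these modes, let $f_S$ be their ordered wedge product. Let $O_S$ be the corresponding composition of maps $\mathcal D_v$, applied to $I$. Lemma IV.1 gives
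$$\|\Psi_L[O_S]-f_S\wedge\Psi_L[I]\|\le\big((1+64^{-M})^{2M}-1\big)e^{1/4}\le6M\,64^{-M}.$$
Expand
$$\chi=P_M\phi\wedge\bigwedge_{0<m<2M}(\mathbf 1-c_mf_{-m}\wedge f_m)=\sum_S\chi_Sf_S .$$
Then $\sum_S|\chi_S|\le2^M\|\chi\|\le4^M\|\phi\|$ and $\chi\wedge\Psi_L[I]=P_M\phi\wedge\Xi$. The last two factors use orthogonal modes. Hence $O=\sum_S\chi_SO_S$ satisfies
$$\|\Psi_L[O]-P_M\phi\|\le\Big(6M\,16^{-M}+\frac1{2\sqrt M}\Big)\|\phi\|\le M^{-1/2}\|\phi\| .$$

**Localizing.** Each $O_S$ uses at most $2M$ maps of norm at most $(CM)^{n_0}$, so $\|O\|\le e^{CM^3}\|\phi\|$. Delete the coordinates beyond $2\ell$ from every $e^hv$. By its Taylor series, each vector changes by at most $Ce^{n_0-2\ell}\|v\|$. Thus $O$ changes by at most $e^{CM^3-2\ell}\|\phi\|$, and it now acts on the first $\ell$ qubits. Take $\ell$ to be a large multiple of $M^3$ and use $\|\Psi_L\|\le\sqrt e$. ∎

### B. From correlation vectors to moments

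The error in Lemma IV.2 decays only polynomially. We obtain exponential accuracy by inverting the readout exactly on a space of piecewise polynomials.

For the exteriors of Theorem I.2, [CAN25, Lemma II.5] gives $\|e^{tK}Be^{-tK}\|\le(1-2\mathfrak d|t|)^{-1}$ for real $|t|<1/(2\mathfrak d)$. Real-time evolution preserves norms, so $\|B(w)\|\le2$ for complex $|w|\le r_0:=1/(4\mathfrak d\beta)$.

Divide $[0,1]$ into $q=\lceil2/r_0\rceil$ equal intervals. This divides each $\Delta_n$ into *cells*. Let $V_d\subset\mathcal F$ consist of the vectors that vanish for $n>d$ and are polynomials of total degree at most $d$ on each cell.

**Lemma IV.3 (Polynomial approximation).** *Some $G^{(d)}\in V_d$ satisfies $\|G-G^{(d)}\|\le2^{-d}e^{2\beta^2}$. For $n\le d$, its derivatives at the origin agree with those of $G_n$ through order $d$.*

*Proof.* By (4) and Hölder's inequality, $|G_n(s+w)|\le(2\beta)^n$ whenever $s\in\overline{\Delta_n}$ and all $|w_j|\le r_0$. For $n\le d$, take the degree-$d$ Taylor polynomial about a point $s^0$ of each closed cell, choosing the origin when possible. Cauchy's estimate for $x\mapsto G_n(s^0+x(s-s^0))$ on $|x|\le2$ bounds the error by $2^{-d}(2\beta)^n$. This also bounds $|G_n|$ for $n>d$. Square, integrate and sum. ∎

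**Lemma IV.4 (Fourier tails).** *For $\phi\in V_d$ and $d\ge1$, we have $\|(1-P_M)\phi\|^2\le Cd^6M^{-1/2}\|\phi\|^2$.*

The proof is in Appendix A.

**Lemma IV.5 (An observable for each moment).** *For each moment $\mathfrak m$ and $\epsilon\in(0,1/4)$, there is $\ell$ with the following property. For every $L\ge\ell$, an operator $O$ on the first $\ell$ qubits, of norm at most $e^{2\ell}$, satisfies*
$$|z_L\mathrm{Tr}[\rho_LO]-\mathfrak m|\le\epsilon$$
*for all exteriors in Theorem I.2. For $b=0$, one can take $\ell=\mathrm{polylog}(1/\epsilon)$.*

*Proof.* The moment is a known multiple of a fixed derivative of $G_k$ at the origin. On a fixed simplex, polynomials of degree $d$ obey Markov's inequality $\|\nabla p\|_\infty\le Cd^2\|p\|_\infty$. It follows that $\|p\|_\infty\le Cd^k\|p\|_2$. On $V_d$, the moment functional is therefore $(\chi,\cdot)$ for some $\chi\in V_d$ with $\|\chi\|\le(Cd)^C$. For large $d$, Lemma IV.3 gives $\mathfrak m=(\chi,G^{(d)})$.

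For general $b$, choose $d$ so that $\|\chi\|\,\|G-G^{(d)}\|\le\epsilon/2$. Apply Theorem III.1 to $\chi$, and enlarge $\ell$ to meet the norm bound.

For $b=0$, take $M=Cd^{12}$. Lemmas IV.2 and IV.4 give $\|\Psi_L[\mathcal R\phi]-\phi\|\le\frac12\|\phi\|$ on $V_d$. Let $\Pi_d$ be the orthogonal projection onto $V_d$. Then $\Pi_d\Psi_L\mathcal R$ has an inverse on $V_d$ of norm at most two. Set
$$O=\mathcal R\,(\Pi_d\Psi_L\mathcal R)^{-1}\chi .$$
We have $\Pi_d\Psi_L[O]=\chi$ and $\|\Psi_L[O]\|\le3\|\chi\|$. Since $V_d$ is closed under conjugation, $(\Psi_L[O],G^{(d)})=\mathfrak m$. By (3),
$$|z_L\mathrm{Tr}[\rho_LO]-\mathfrak m|=|(\Psi_L[O],G-G^{(d)})|\le(Cd)^C2^{-d}.$$
Take $d=C\log(1/\epsilon)$. Finally, $\|O\|\le2e^\ell\|\chi\|\le e^{2\ell}$. ∎

### C. The algorithm

**Algorithm IV.1 (Learning a moment).**

1. Take $O$ from Lemma IV.5 with error $\epsilon/C$. Take $O_0$ likewise for the empty product, whose moment is one.
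2. Estimate every Pauli string on the first $\ell$ qubits to error $\epsilon/(C4^\ell e^{2\ell})$.
3. Return the ratio of the resulting estimates of $\mathrm{Tr}[\rho_LO]$ and $\mathrm{Tr}[\rho_LO_0]$.

*Proof of Theorem I.2.* **Precision and sample complexity.** The two estimates approximate $\mathfrak m/z_L$ and $1/z_L$. Since $|\mathfrak m|\le C$ and $z_L\in[e^{-\beta},e^\beta]$, their ratio has error at most $\epsilon$. By Hoeffding's inequality, step 2 needs $e^{C\ell}\epsilon^{-2}\log(1/\delta)$ copies.

**Recovering the couplings.** Drop the primes on hidden operators and set $J_0=0$. Polynomials in the operators $\mathrm{ad}_K^i(B)$ are closed under $\mathrm{ad}_K$, and their expectations in $\kappa$ are combinations of moments. Suppose that the couplings before site $j$ are known, and that $Z_1,\dots,Z_j$ have been written as such polynomials. Then
$$g_j^2=-\tfrac14\mathrm{Tr}\big[\kappa[K,Z_j]^2\big],\qquad Y_j=\frac{i[K,Z_j]}{2g_j},\qquad X_j=-iY_jZ_j,$$
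and
$$A:=\frac1{2i}Y_j[K,X_j]-J_{j-1}Z_{j-1}=b_j+J_jZ_{j+1}.$$
Since $A^2=2b_jA+J_j^2-b_j^2$, we obtain
$$b_j=\frac{\mathrm{Cov}_\kappa(A^2,A)}{2\,\mathrm{Var}_\kappa(A)},\qquad J_j^2=\mathrm{Tr}[\kappa(A-b_j)^2],\qquad Z_{j+1}=\frac{A-b_j}{J_j}.$$

To bound the variance, let $p\ge\frac12$ be the probability of the likelier value of $Z_{j+1}$, with projector $P$. The energy–entropy inequality [AS77] states that
$$\mathrm{Tr}[\kappa F^\dagger F]\log\frac{\mathrm{Tr}[\kappa F^\dagger F]}{\mathrm{Tr}[\kappa FF^\dagger]}\le\beta\,\mathrm{Tr}\big[\kappa F^\dagger[K,F]\big].$$
For $F=X_{j+1}P$, it gives $p\log\frac p{1-p}\le2\mathfrak d\beta$. Hence $\mathrm{Var}_\kappa(A)\ge a^2e^{-4\mathfrak d\beta}$.

The first $D$ steps use finitely many moments, and all denominators and radicands are bounded below. The couplings are thus uniformly Lipschitz functions of these moments near their true values. Estimating each moment to error $\epsilon/C$ completes the proof. ∎

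## V. Undecidability of thermal marginals

### A. Scoring a game

Consider a two-player game with $n_Q$ questions and $n_A$ answers. Write $\alpha=(x,a)$ for a question–answer pair. Let $\lambda_{\alpha\alpha'}$ be the probability of the two questions if the answers lose, and zero otherwise. A *solution* is a family of projections on a nonzero Hilbert space satisfying
$$\sum_aP_{xa}=I,\qquad P_\alpha P_{\alpha'}=0\quad\text{whenever }\lambda_{\alpha\alpha'}>0.\tag{6}$$

**Theorem V.1 ($\mathrm{MIP}^*=\mathrm{RE}$ [JNV+20]).** *From a Turing machine one can compute a game with the following properties. If the machine halts, the game has a finite-dimensional solution. Otherwise, every finite-dimensional entangled strategy loses with probability at least $1/2$.*

The halting case in [JNV+20] provides a perfect synchronous strategy. This has the form (6) by the tracial description in [PSS+16].

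Set $\theta=(40n_A^2)^{-4}$. Assign distinct positive integers $\nu_\alpha$ with $n_Q\sum_\alpha e^{-\nu_\alpha}\le\theta/4$. The functions $e^{\pm s\nu_\alpha}$ are linearly independent, so their real span contains computable filters $w_\alpha$ with
$$\int_0^{1/4}w_\alpha(s)e^{-s\nu_{\alpha'}}ds=\sqrt{n_Q}\,\delta_{\alpha\alpha'},\qquad\int_0^{1/4}w_\alpha(s)e^{s\nu_{\alpha'}}ds=0 .$$
For any exterior, define
$$C_\alpha=\int_0^{1/4}w_\alpha(s)\,\kappa^sB\kappa^{1/4-s}\,ds,\qquad E_\alpha=C_\alpha^\dagger C_\alpha,\qquad S_x=\sum_aE_{xa},$$
and the *score*
$$\mathcal S=\sum_x\|\kappa^{1/2}-S_x\|_2^2+\sum_{\alpha,\alpha'}\lambda_{\alpha\alpha'}\mathrm{Tr}[E_\alpha E_{\alpha'}].$$
All summands are nonnegative. By (4), $\mathrm{Tr}[\kappa^{1/2}E_\alpha]$ and $\mathrm{Tr}[E_\alpha E_{\alpha'}]$ are integrals of products of filters against
$$\beta^{-2}G_2(\tfrac14-t_1,\tfrac14+t_2)\quad\text{and}\quad\beta^{-4}G_4(\tfrac14-t_1,\tfrac14+t_2,\tfrac34-t_3,\tfrac34+t_4),$$
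respectively. Thus $\mathcal S=(\phi,G)$ for an explicit $\phi\in\mathcal F$ that depends only on the game and $\beta$.

**Lemma V.1 (A solution gives a small score).** *A finite-dimensional solution gives an exterior with $\mathcal S\le\theta/4$. A solution in a tracial von Neumann algebra gives a tracial exterior with the same bound.*

*Proof.* Add a register with basis $|0\rangle$ and $|\alpha\rangle$, and set
$$K=\beta^{-1}\sum_\alpha\nu_\alpha|\alpha\rangle\langle\alpha|\otimes I,\qquad B=n_Q^{-1/2}\sum_\alpha\big(|\alpha\rangle\langle0|+|0\rangle\langle\alpha|\big)\otimes P_\alpha .$$
Since $\sum_\alpha P_\alpha=n_QI$, we have $\|B\|=1$. The filters select $C_\alpha=(|\alpha\rangle\langle0|\otimes P_\alpha)\kappa^{1/4}$, so $E_\alpha=\kappa^{1/2}(|0\rangle\langle0|\otimes P_\alpha)$. The second sum in $\mathcal S$ vanishes by (6). The first is $n_Q$ times the population outside $|0\rangle$, and this population is at most $\sum_\alpha e^{-\nu_\alpha}$. ∎

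**Lemma V.2 (A small score gives a strategy).** *If a finite-dimensional exterior has $\mathcal S\le\theta$, some finite-dimensional strategy loses with probability at most $1/4$.*

*Proof.* Choose POVMs $\{Q_{xa}\}_a$ with $E_{xa}=S_x^{1/2}Q_{xa}S_x^{1/2}$, completing them arbitrarily on $\ker S_x$. The players share the canonical purification of $\kappa$ and measure $Q$ and $Q^{\mathsf T}$. Their answer probabilities are $\mathrm{Tr}[\tilde E_\alpha\tilde E_{\alpha'}]$, where $\tilde E_\alpha=\kappa^{1/4}Q_\alpha\kappa^{1/4}$.

Positive matrices satisfy $\|A^{1/2}-A'^{1/2}\|_4\le\|A-A'\|_2^{1/2}$ [Bha97, Theorem X.1.3]. Hence $\|S_x^{1/2}-\kappa^{1/4}\|_4\le\theta^{1/4}$, and Hölder's inequality gives $\|E_\alpha-\tilde E_\alpha\|_2\le3\theta^{1/4}$. Also $\|E_\alpha\|_2\le2$, $\|\tilde E_\alpha\|_2\le1$ and $\sum\lambda_{\alpha\alpha'}\le n_A^2$. The losing probability is therefore at most $\theta+9n_A^2\theta^{1/4}\le1/4$. ∎

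### B. Measuring the score on the wire

Enumerate lengths $L$ and matrices $O'$ with rational real and imaginary parts until
$$\big\|\Psi_L[O']-(\phi-\tfrac\theta2\mathbf 1)\big\|<e^{-\beta^2/2}\,\theta/8$$
is certified. The norm is computable, because the components are explicit and $|\Psi_L[O']_n|\le\|O'\|$ controls the tail. A dovetailed search terminates by Theorem III.1.

Let $O$ be the Hermitian part of $O'$ multiplied by an integer larger than $8e^\beta/\theta$. Equation (3) gives
$$\mathcal S\le\theta/4\ \Longrightarrow\ \mathrm{Tr}[\rho_LO]\le-1,\qquad\mathcal S>\theta\ \Longrightarrow\ \mathrm{Tr}[\rho_LO]\ge1.\tag{7}$$
On the array (2), measure $O$ on every wire and *accept* if the outcomes sum to at most zero. A common exterior can correlate the outcomes, so we need the following estimate, proved in Appendix B.

**Lemma V.3 (Amplification).** *Suppose that $\mathrm{Tr}[\rho_LO]\ge1$ for every finite-dimensional exterior. Let $\Lambda\ge\max(1,\|O\|)$ and $\mathcal E=L(1+g+|b|)$. Every thermal state of the array is accepted with probability at most*
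$$\exp\Big(-\frac W{4\Lambda^2(1+\beta\mathcal E)}\Big).$$

*Proof of Theorem I.3.* Given a machine, construct its game and the observable $O$. If the game has a solution, attach an independent copy of the exterior of Lemma V.1 to each wire. By (7) and Hoeffding's inequality, the test rejects with probability at most $e^{-W/(2\Lambda^2)}$. If the machine does not halt, Lemma V.2 forces $\mathcal S>\theta$ for all finite-dimensional exteriors, so Lemma V.3 applies. Compute a $W$ that makes both error bounds at most $0.001$.

(A) Compute a finite $0.001$-net of rational states of the array. Keep those accepted with probability at least $0.998$. These probabilities are algebraic, so the comparison is decidable. If the machine halts, some retained state is within $0.001$ of a thermal state. Otherwise, all retained states are at distance at least $0.997$ from every thermal state. A distinguishing algorithm would answer "far" on the entire list exactly when the machine does not halt. This would make non-halting recursively enumerable, which is impossible.

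(B) We use the enumeration argument of [JNV+20] with the tracial hierarchy of [PSS+16]. For each $k$, ask for a normalized tracial functional on words of length at most $2k$ in projections $P_\alpha$. Require it to respect (6), to be nonnegative on squares, and to be bounded by one on words. Feasibility is decidable by quantifier elimination.

If every level is feasible, a pointwise limit and the GNS construction give a solution in a tracial von Neumann algebra. Conversely, such a solution makes every level feasible. The machines whose games have no tracial solution therefore form a recursively enumerable set of non-halting machines. This set cannot contain all non-halting machines. For one that it misses, the tracial exterior is accepted with probability at least $0.999$, while every thermal state is accepted with probability at most $0.001$. ∎

## Appendix A: Proof of Lemma IV.4

Expansion in Legendre polynomials shows that a polynomial $p$ of degree $k$ on an interval $J$ satisfies
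$$\|p\|_\infty\le(k+1)|J|^{-1/2}\|p\|_2,\qquad\|p\|_\infty\le(k+1)^2|J|^{-1}\|p\|_1.\tag{8}$$

Fix $1\le n\le d$ and extend $\phi_n$ antisymmetrically to the cube. There $P_M$ acts as $P^{\otimes n}$, where $P$ is the one-variable Fourier projection. Since $1-P^{\otimes n}\le\sum_i(1-P^{(i)})$, it suffices to bound the squared tail in $s_1$ and multiply by $n$.

The other coordinates and the grid cut $[0,1]$ into at most $n+q$ intervals. On each, $\phi_n$ is a polynomial in $s_1$. Call an interval *long* if its length is at least $\eta=M^{-1/2}$.

**Long intervals.** Extend the polynomial $p$ on a long interval by zero. By (8), its total variation is at most $2(d+1)^2\eta^{-1/2}\|p\|_2$. Its $m$th Fourier coefficient is at most this variation divided by $\pi|m|$. Sum over $|m|>2M$, apply Cauchy–Schwarz to the intervals, and integrate over the other coordinates. The squared tail of the long part is at most $Cd^5(\eta M)^{-1}\|\phi_n\|^2$.

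**Short intervals.** If $s_1$ lies in a short interval, it is within $\eta$ of another coordinate or a grid point. Order the coordinates, fix a cell, and let $t$ be one of the gaps adjacent to a coordinate. Rescale the other gaps in the same grid interval by $1/q-t$. This shows that the density of $t$ under $|\phi_n|^2ds$ is a polynomial of degree at most $2d+n$ on $[0,1/q]$. By (8), the event $t<\eta$ carries at most a fraction $Cd^2\eta$ of the cell's mass. There are at most $n+q$ gaps, so the short part has squared norm at most $Cd^3\eta\|\phi_n\|^2$.

Combining the two parts and multiplying by $n\le d$ proves the lemma. ∎

## Appendix B: Proof of Lemma V.3

Let $\rho$ be the Gibbs state of (2). Put $V=\sum_iO_i$ and $\mathcal Z_t=\mathrm{Tr}\,e^{-\beta H-tV}$, with $0\le t\le1/\Lambda$.

**The perturbed partition function.** From the viewpoint of wire $i$, the Hamiltonian $H+(t/\beta)\sum_{j\ne i}O_j$ describes a finite-dimensional exterior. So $O_i$ has mean at least one in its Gibbs state. Turning on the remaining term lowers this mean by at most $t\Lambda^2$, since the Duhamel variance of $O_i$ is at most $\Lambda^2$. Integrating the derivative of $\log\mathcal Z_t$ gives
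$$\log(\mathcal Z_t/\mathcal Z_0)\le-W(t-t^2\Lambda^2).\tag{9}$$

**The moment generating function.** Set $A=e^{-tV/2}$ and $\zeta=\mathrm{Tr}[\rho A^2]$. The states
$$\rho_t=A\rho A/\zeta,\qquad\tilde\rho_t=\rho^{1/2}A^2\rho^{1/2}/\zeta$$
have the same spectrum, and hence the same entropy. The Hiai–Petz inequality [HP91] states that $D(\xi\|\rho)\le\mathrm{Tr}[\rho\,Y\log Y]$ with $Y=\rho^{-1/2}\xi\rho^{-1/2}$. Applying it to $\tilde\rho_t$ gives
$$D(\rho_t\|\rho)=D(\tilde\rho_t\|\rho)+\beta\,\mathrm{Tr}[(\rho_t-\tilde\rho_t)H]\le-t\,\mathrm{Tr}[\rho_tV]-\log\zeta+\beta\,\mathrm{Tr}[(\rho_t-\tilde\rho_t)H].$$
The Gibbs variational principle gives $\log(\mathcal Z_t/\mathcal Z_0)\ge-t\,\mathrm{Tr}[\rho_tV]-D(\rho_t\|\rho)$. Therefore
$$\log\zeta\le\log(\mathcal Z_t/\mathcal Z_0)+\beta\,\mathrm{Tr}[(\rho_t-\tilde\rho_t)H].\tag{10}$$

Since $\rho$ commutes with $H$,
$$\mathrm{Tr}[\tilde\rho_tH]=\mathrm{Re}\,\mathrm{Tr}[\rho_tA^{-1}HA]=\mathrm{Tr}\big[\rho_t\cosh(\tfrac t2\mathrm{ad}_V)(H)\big].$$
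The operator $V$ commutes with $K$. The $i$th summand of (2) has norm at most $\mathcal E$ and commutes with every $O_j$ for $j\ne i$. The last term of (10) is thus at most $\beta W\mathcal E(\cosh(t\Lambda)-1)\le\beta W\mathcal Et^2\Lambda^2$.

Choose $t=1/(2\Lambda^2(1+\beta\mathcal E))$. Then (9) and (10) give $\zeta\le e^{-Wt/2}$, and Markov's inequality gives $\Pr[V\le0]\le\zeta$. ∎
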